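# Minimax Estimation in the Functional Varying-Coefficient Single-Index Model with Unknown Link and Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the functional varying-coefficient single-index model of Li, Huang & Zhu (2017), $n$ curves are observed at $M$ grid points and the index is estimated at the root-$n$ rate. We determine the best possible rate when both the link and the within-curve covariance are unknown. We assume a regular bounded design with continuous index covariates, errors that are independent of the covariates and have bounded kurtosis, and a nonconstant link with $\nu\ge2$ bounded derivatives. Let $\tau_K^2$ be the least error variance of a weighted average of one curve, with weights from a $K$-dimensional space. If $K=o(n)$ and $n^\nu\tau_K\to\infty$, we obtain a normal limit for the index at rate $\sqrt n/\tau_K$. For every $M$, an estimator that adapts to the covariance has error of order
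$$\min_{K\le cn}K^{-1/2}\{\tau_K+Kn^{-\nu-1}\log^{1-\nu}(en/K)\}.$$
This is minimax, logarithms included, over classes defined by a bound on $\tau_K$ that satisfies a doubling condition. If that bound on $\tau_K^2$ is $K^{-a}$ and the grid is sufficiently dense, the rate is $n^{-(a+1)/2}$ for $1\le a\le2\nu$ and $(n^{\nu+1}\log^{\nu-1}n)^{-(a+1)/(a+2)}$ for $a>2\nu$. The latter is polynomially slower than the rates available with a known covariance or with a low-degree polynomial link. The minimax rate for increments of the link is also found.

**Keywords:** Covariance adjustment; Divided differences; Functional data analysis; Minimax rate; Single index model; Varying-coefficient model.

## 1 Introduction

This paper asks how accurately the single-index component can be estimated in the functional varying-coefficient single-index model (FVCSIM) of Li, Huang & Zhu (2017). For one functional response, with the intercept written separately, the model is
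$$y_i(s)=\mu(s)+X_i^\top\alpha(s)+g(Z_i^\top\beta)+\eta_i(s)+\varepsilon_i(s),\qquad i=1,\dots,n. \tag{1}$$
Here $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$, $|\beta|=1$ and the link $g$ is unknown. The random curve $\eta_i$ has covariance function $R$, and $\varepsilon_i$ is measurement error. On a fixed grid $s_1,\dots,s_M$, (1) reads
$$y_i=\mu+A^\top X_i+g(Z_i^\top\beta)\mathbf 1+e_i\in\mathbb R^M,\qquad \operatorname{Cov}(e_i)=\Phi. \tag{2}$$

Theorem 1 of Li et al. (2017) gives normal limits for $\beta$ and $g$ at rates $\sqrt n$ and $\sqrt{nh}$, starting from a root-$n$ consistent initial value. Both variances are proportional to $\sigma_\eta^2=\iint R(s,t)\,ds\,dt$. Their Theorem 3 lowers the variances by weighting with $\Phi^{-1}$, at the same rates. These rates need not be the right ones. In the simulation design of that paper, for instance, $\sigma_\eta^2=0$ and the limits in their Theorem 1 for $\beta$ and $g$ are degenerate.

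When $M=1$, (2) is a partially linear single-index model. Efficient root-$n$ estimation at a fixed noise level is due to Carroll et al. (1997) and Liang et al. (2010). Xu et al. (2026) study further gains from non-Gaussian errors in single-index models. For repeated measurements, Jiang & Wang (2011) and Chen et al. (2015) give limit theory for longitudinal index models. When $g=0$, (1) is the varying-coefficient model of Zhu, Li & Kong (2012). We know of no earlier minimax result for (1) with both $g$ and $\Phi$ unknown.

We go beyond this work in three respects, under the assumptions in Appendix A.1.

(i) In the limit laws for $\beta$ and $g$, we replace $\sigma_\eta$ by the noise level $\tau_K$ of the best weighted average from a $K$-dimensional space. This level may tend to zero, provided $K=o(n)$ and $n^\nu\tau_K\to\infty$. No smoothness in $s$ and no initial value are assumed.

(ii) We prove an oracle inequality for $\beta$ that holds for every $M$ and for covariances of any rank.

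(iii) We prove matching lower bounds for $\beta$ and for increments of $g$, over covariance classes that satisfy a doubling condition. These show that the two unknowns interact. Removing the link very accurately leaves few usable contrasts between subjects, while learning the covariance very accurately requires many.

Several of our tools are borrowed.

- Removing a nonparametric component by differencing is due to Yatchew (1997) and Wang, Brown & Cai (2011).
- Unusually close design points are exploited in variance estimation by Shen et al. (2020), Dobriban et al. (2026) and Aronow & Lopatto (2026).
- Our weights are a covariance adjustment in the sense of Rao (1967), with a growing number of controls as in Portier & Segers (2019). We analyse them by the small-ball method of Koltchinskii & Mendelson (2015).
- That a functional signal can be almost perfectly separated from correlated noise is familiar from Delaigle & Hall (2012).

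Section 2 describes the estimators, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. Assumptions and proofs are in the Appendix.

## 2 The Estimation Procedure

Fix nested spaces $\operatorname{span}(\mathbf 1)=\mathcal S_1\subset\dots\subset\mathcal S_M=\mathbb R^M$ with $\dim\mathcal S_K=K$, for example spans of cosines on the grid. Put $\mathcal S_K=\mathbb R^M$ for $K>M$. Define
$$\mathcal W_K=\{w\in\mathcal S_K:w^\top\mathbf 1=1\},\qquad \tau_K^2=\min_{w\in\mathcal W_K}w^\top\Phi w=w_K^\top\Phi w_K. \tag{3}$$
Thus $\tau_1^2$ is the error variance of the plain average $\bar y_i$, and $\tau_M^2=1/(\mathbf 1^\top\Phi^{-1}\mathbf 1)$. For $1\le K\le n$, put
$$B_{K,n}=\frac{K}{n^{\nu+1}\log^{\nu-1}(en/K)},\qquad B_K=B_{K,n}. \tag{4}$$
This is the size to which the link can be reduced in $K$ disjoint contrasts.

The procedure uses disjoint folds of $m$ subjects, and each step takes a fresh fold. Let $\kappa=m^{-1/(2q+9)}$ and $T_0=(\nu+2)(2q+9)$. The positive constants $r_0$ and $c_0$ are fixed in the Appendix.

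### 2.1 Initial Estimation

**Step 0.** Fit $\mu_0+X_i^\top\theta+g(Z_i^\top\beta)$ to $\bar y_i$ by least squares, over $|\mu_0|,|\theta|\le L$ and all $(g,\beta)$ satisfying Assumption 3. Call the fitted link and index $\tilde g$ and $\tilde\beta$. Choose a ball of radius $r_0$ and centre $\tilde z$ in the support of $Z$ on which $|\dot{\tilde g}(z^\top\tilde\beta)|\ge1/(2L)$.

### 2.2 Updating the Index Parameter Vector

Let $\beta^\circ$ be the current value, initially $\tilde\beta$. Let $P=P_{\beta^\circ}$ be a $q\times(q-1)$ matrix whose columns are an orthonormal basis of the complement of $\beta^\circ$, chosen continuously in $\beta^\circ$. Put
$$U_i=Z_i^\top\beta^\circ,\qquad W_i=\big(X_i^\top,\ \dot{\tilde g}(U_i)Z_i^\top P\big)^\top,\qquad \mathcal I=\{u:|u-\tilde z^\top\beta^\circ|\le r_0/2\}.$$
Within a fold, $Y$, $W$ and $\mathbf e$ are the matrices with rows $y_i^\top$, $W_i^\top$ and $e_i^\top$.

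Call the intervals $[k/m,(k+1)/m)$ cells. For each cell in $\mathcal I$ that contains exactly $\nu+1$ of the $U_i$, form the divided-difference weights $\xi_i=\prod_{l\ne i}(U_i-U_l)^{-1}$ from those points. Given $N$, keep the $N$ cells with the largest $|\xi|$. Let $D$ be the $N\times m$ matrix whose rows are the corresponding vectors $\xi/|\xi|$, padded with zeros.

One update takes a list of pairs $(K,N)$ and has three steps.

**Step 1.** For each pair, let $\hat w_K$ minimize $\min_\vartheta|D(Yw-W\vartheta)|^2$ over $w\in\mathcal W_K$.

**Step 2.** For each pair, compute $\hat s_K^2=N^{-1}\min_\vartheta|D(Y\hat w_K-W\vartheta)|^2$. Select the pair with the smallest $(\hat s_K+B_K)/\sqrt K$.

**Step 3.** For the selected pair, regress $DY\hat w_K$ on $DW$ to obtain $\hat\vartheta=(\hat\theta^\top,\hat\delta^\top)^\top$. The new index is
$$\beta^+=(\beta^\circ+P\hat\delta)/|\beta^\circ+P\hat\delta|. \tag{5}$$
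If $|\beta^+-\tilde\beta|>2\kappa$, or if any step is undefined, set $\beta^+=\tilde\beta$.

The *adaptive estimator* $\check\beta$ is the result of $T_0$ updates with $m=\lfloor n/(3T_0+1)\rfloor$. Its list consists of the pairs $(K,C_0K)$ with $K=1,2,4,\dots$ and $C_0K\le c_0m$, where $C_0$ is a large integer.

### 2.3 Refined Estimation

For limit laws we take $m=o(n)$ and the single pair $(K,\lfloor c_0m\rfloor)$. Run $T_0$ updates to obtain $\beta^\circ$, and run Step 1 once more to obtain $\hat w$.

On all remaining subjects, regress $\hat w^\top y_i$ on $W_i$ and on a separate polynomial in $U_i$ of degree $\nu-1$ in every cell. Let $(\hat\theta,\hat\delta)$ be the coefficient of $W_i$, and define $\hat\beta$ by (5). Let $\hat\tau^2$ be the residual sum of squares divided by $n$.

Finally, let $\hat g$ be the local linear smoother of $\hat w^\top y_i-X_i^\top\hat\theta$ against $U_i$ on these subjects. It uses bandwidth $h$ and a bounded, compactly supported, symmetric density $\mathcal K$.

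## 3 Asymptotic Properties

Let $u_2=\int t^2\mathcal K(t)\,dt$ and $v_0=\int\mathcal K^2$, and let $f_\beta$ be the density of $Z^\top\beta$. Define
$$W^0=(X^\top,\dot g(Z^\top\beta)Z^\top P_\beta)^\top,\qquad W^*=W^0-E(W^0\mid Z^\top\beta),$$
$$\Sigma=EW^*W^{*\top},\qquad \Xi=(0,P_\beta)\Sigma^{-1},\qquad \Psi=\Xi\Sigma\Xi^\top.$$

The first theorem gives the limit laws.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $\beta$, $g$ and the law of $(X,Z)$ be fixed, while $M$, $\mu$, $A$ and the error law may vary with $n$. Suppose $K=o(n)$ and $n^\nu\tau_K\to\infty$. Choose $m$, as is then possible, so that*
$$n/\log n\le m=o(n),\qquad K=o(m),\qquad n^{1/2}m^{-\nu-1/2}=o(\tau_K). \tag{6}$$

*(i) We have $\hat\tau/\tau_K\to_p1$ and*
$$\hat\beta-\beta=\frac1n\sum_{i=1}^n\Xi W_i^*\,w_K^\top e_i+o_p(\tau_K/\sqrt n),\qquad \frac{\sqrt n}{\tau_K}(\hat\beta-\beta)\to_dN(0,\Psi).$$

*(ii) Suppose also that $\ddot g$ is continuous, that the density of $Z$ is continuous on its support, and that $u$ is interior to the range of $Z^\top\beta$. If $h\log n\to0$, $nh\to\infty$ and $nh^5=O(\tau_K^2)$, then*
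$$\frac{\sqrt{nh}}{\tau_K}\Big\{\hat g(u)-\hat w^\top\mu-g(u)-\tfrac12u_2\ddot g(u)h^2\Big\}\to_dN\big(0,v_0/f_\beta(u)\big).$$

The constant $\hat w^\top\mu$ appears because $g$ and $\mu$ are identified only up to a common shift. It cancels from increments of $\hat g$.

If $X$ and $Z$ are uncorrelated given $Z^\top\beta$, then $\Psi=[E\{\dot g(Z^\top\beta)^2\operatorname{Cov}(Z\mid Z^\top\beta)\}]^+$. When $\tau_1^2\to\sigma_\eta^2>0$, the choice $K=1$ then returns the variances in Theorem 1(i)–(ii) of Li et al. (2017). A larger $K$ never increases the variances, and it improves the rates whenever $\tau_K\to0$.

For Gaussian errors, $w_M^\top e_i$ is independent of $e_i-\mathbf 1w_M^\top e_i$. The information bound for known $\Phi$ is therefore that of the scalar model for $w_M^\top y_i$, namely $\tau_M^2\Psi$ (Carroll et al., 1997). It is attained when $\tau_K/\tau_M\to1$.

The next result puts no condition on the size of $\tau_K$.

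**Theorem 2.** *For each $\epsilon>0$ there are constants $C_0,c,C,n_0$ such that, for all $n\ge n_0$, all $M$ and every model satisfying Assumptions 1–4,*
$$P\Big(|\check\beta-\beta|>C\min_{1\le K\le cn}\frac{\tau_K+B_K}{\sqrt K}\Big)\le\epsilon. \tag{7}$$

To show that (7) is sharp, call a sequence $1\ge t_1\ge t_2\ge\cdots$ a *profile* if $t_K=t_M\ge M^{-1/2}$ for $K\ge M$ and, for a constant $L'$,
$$t_K\le L'(t_{2K}+K^{-\nu})\quad\text{for all }K. \tag{8}$$
The floor $M^{-1/2}$ is the order imposed by measurement error. Fix any design law satisfying Assumption 2. Let $\mathcal P(t)$ consist of all models with this design that satisfy Assumptions 1–4 and have $\tau_K^2\le Lt_K^2$ for every $K$. Put
$$\rho_n=\min_{1\le K\le n}\frac{t_K+B_K}{\sqrt K},\qquad \rho_n^g=\Big\{\frac{(t_n+n^{-\nu})^2}{n}\Big\}^{\nu/(2\nu+1)}.$$

**Theorem 3.** *There is $c>0$, and for each $\epsilon>0$ there is $C$, such that the following hold for large $n$, uniformly over $M$ and over profiles with constant $L'$.*

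*(i) The minimax rate for $\beta$ is $\rho_n$:*
$$\inf_{\bar\beta}\sup_{\mathcal P(t)}P(|\bar\beta-\beta|\ge c\rho_n)\ge\tfrac14,\qquad \sup_{\mathcal P(t)}P(|\check\beta-\beta|>C\rho_n)\le\epsilon,$$
*where the infimum is over all estimators.*

*(ii) Fix $u\neq0$ such that the ball of radius $|u|$ about the origin lies in the interior of the support of $Z$. The minimax rate for $g(u)-g(0)$ is $\rho_n^g$ in the same sense, with an estimator whose bandwidth depends on $t_n$.*

*Both lower bounds hold already for Gaussian $\eta_i$ and independent $N(0,1/3)$ measurement errors.*

**Corollary 1.** *Let $M^{-1/2}\le\tau\le1$.*

*(i) If $t_K=\max(\tau,K^{-a/2})$ with $a\ge1$, then*
$$\rho_n\asymp\frac{\tau}{\sqrt n}+\Big\{\frac{\tau}{n^{\nu+1}\log^{\nu-1}(e+n^{-\nu}/\tau)}\Big\}^{1/2}+n^{-(a+1)/2}+\big(n^{\nu+1}\log^{\nu-1}n\big)^{-\frac{a+1}{a+2}}. \tag{9}$$

*(ii) If $t_K=\max(\tau,e^{-K})$ and $\tau\le B_1$, then $\rho_n\asymp B_1\sqrt{\log n}$.*

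The last term of (9) arises only because both $g$ and $\Phi$ are unknown. To see this, let $a>2\nu$ and $\tau\le B_1$, so that this term dominates.

- If $\Phi$ were known, we could put $w_M$ in $\mathcal S_2$, and Theorem 2 would give the rate $B_1\asymp n^{-\nu-1}\log^{1-\nu}n$.
- If $g$ were a polynomial of degree below $\nu$, the rate $\tau/\sqrt n+n^{-(a+1)/2}$ would be attainable (Appendix A.4).

Both are polynomially faster than the minimax rate. For $\nu=2$, $a=6$ and $\tau\le n^{-3}/\log(en)$, the two exponents are $3$ and $7/2$, whereas the minimax exponent is $21/8$. Part (ii) shows that an unknown covariance has a cost even under exponential decay.

## 4 Examples

Let $s_k=(k-1/2)/M$, and let $\mathcal S_K$ be spanned by $\cos(\pi js)$, $0\le j<K$. Suppose that $R$ is continuous and that the measurement error variances are bounded above and below.

*Root-$n$ case.* Put $\tau_\infty^2=\inf\{\iint w(s)R(s,t)w(t)\,ds\,dt:w\in L^2,\int w=1\}$. Smoothing point masses gives $\tau_M\ge\tau_\infty$. Density of the cosine polynomials then gives $\tau_K\to\tau_\infty$ as $K,M\to\infty$. If $\tau_\infty>0$, any $K\to\infty$ with $K=o(n)$ attains the Gaussian information bound in Theorem 1, however fast $M$ grows.

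*The random curves simulated by Li et al. (2017).* These are combinations of $\sin2\pi s$ and $\cos2\pi s$, so $\tau_1^2\asymp1/M$. Theorem 1 gives a nondegenerate limit at rate $\sqrt{nM}$ whenever $M=o(n^{2\nu})$.

*Brownian motion.* Let $\eta_i$ be a Brownian motion, whose covariance has infinite rank. Fejér weights of order $K\le M$ satisfy $|w|^2\le2K/M$ and $\sum_{s_k>x}w(s_k)\le C\min\{1,1/(Kx)\}$. Their error variance is thus at most $C(1/K+K/M)$. It follows that $\tau_K^2\le C(K^{-1}+M^{-1/2})$ for all $K$, and Theorem 2 gives the rate $n^{-1/2}M^{-1/4}+n^{-1}$.

## 5 Discussion

The accuracy of the single-index component is governed by the whole sequence $\tau_K$, together with the smoothness of the link. The results have four limitations.

First, they concern $\beta$ and $g$. We do not improve the limit for $\alpha(s)$ in Theorem 1(iii) of Li et al. (2017). Second, we require continuously distributed index covariates and errors independent of the covariates. Third, the second and fourth terms of (9) dominate only when $M$ is at least of order $n^{2\nu}$, so they describe limits of the model more than current imaging studies. Fourth, the procedure uses $\nu$, $L$ and many sample splits, and we have not studied it numerically.

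## Appendix

### A.1 Assumptions

Fix integers $p\ge0$, $q\ge2$ and $\nu\ge2$, and a compact convex set $\mathcal Z\subset\mathbb R^q$ with $0$ in its interior. Put $\varrho=\max_{\mathcal Z}|z|$ and fix $L\ge\max(3,2\varrho)$.

1. The triples $(X_i,Z_i,e_i)$ are i.i.d., and $e_i$ is independent of $(X_i,Z_i)$. The error has mean zero and positive definite covariance $\Phi$, with $\tau_1^2\le L$. For all $w$, $E(w^\top e_i)^4\le L(w^\top\Phi w)^2$.
2. $Z$ has support $\mathcal Z$ and a density between $1/L$ and $L$ there. Also $|X|\le L$ and $\operatorname{Cov}(X\mid Z)\succeq I/L$. For every unit vector $b$, the map $u\mapsto E\{(X,Z)\mid Z^\top b=u\}$ is Hölder continuous with exponent $1/2$ and constant $L$.
3. $|\beta|=1$ and $\beta_1\ge1/L$. On $[-\varrho,\varrho]$, the functions $g,\dots,g^{(\nu-1)}$ are bounded by $L$, and $g^{(\nu-1)}$ is $L$-Lipschitz. Also $\max_{\mathcal Z}|\dot g(z^\top\beta)|\ge1/L$.
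4. $|\mu(s)|\le L$ and $|\alpha(s)|\le L$ on the grid.

Constants may depend on $p,q,\nu,L,\mathcal Z$ and, where present, on $\epsilon,L',a,u$. They never depend on $n$, $M$ or $\Phi$.

By convexity and Assumption 3, $\mathcal Z$ contains a ball of a fixed radius $r_0$ on which $|\dot g(z^\top\beta)|\ge1/(2L)$. The same holds for $(\tilde g,\tilde\beta)$, so Step 0 is well defined. The density of $Z^\top b$ is bounded uniformly over unit vectors $b$.

Let $\psi$ be the distribution function of a product of $\nu$ independent uniform variables, so that $\psi(x)=x\sum_{j<\nu}\log^j(1/x)/j!$ on $(0,1]$. Then $\psi(x)/x$ is nonincreasing, and
$$\psi(n^\nu B_K)\asymp K/n. \tag{A.1}$$
Moreover $B_K/\sqrt K$ is increasing, $B_{2K}\le CB_K$ and $B_n=n^{-\nu}$.

### A.2 Auxiliary Lemmas

**Lemma 1.** *With probability tending to one, uniformly over models, $|\tilde\beta-\beta|\le\kappa$ and $\sup_{\mathcal Z}|\dot{\tilde g}(z^\top\tilde\beta)-\dot g(z^\top\beta)|\le\kappa$.*

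*Proof.* Let $F$ and $\tilde F$ be the true and fitted regression functions of $\bar y$. The class in Step 0 is uniformly bounded and has sup-norm entropy $O(x^{-1/2})$ at scale $x$. The least squares inequality and the bracketing maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.2) give $E\|\tilde F-F\|_2^2\le Cm^{-1/2}$.

Since $\operatorname{Cov}(X\mid Z)\succeq I/L$, the error in the coefficient of $X$ is at most $C\|\tilde F-F\|_2$. Hence the remaining part $H(z)$ of $\tilde F-F$ has $\|H\|_{L^2(\mathcal Z)}^2=O_p(m^{-1/2})$.

The gradient of $H$ is bounded and Lipschitz. If $|\nabla H|=x$ at some point, then one directional derivative is at least $x/2$ on a ball of radius $cx$ in $\mathcal Z$. This forces $\|H\|_{L^2(\mathcal Z)}^2\ge cx^{q+4}$. Therefore
$$\sup_{\mathcal Z}|\dot{\tilde g}(z^\top\tilde\beta)\tilde\beta-\dot g(z^\top\beta)\beta|=O_p(m^{-1/(2q+8)})=o_p(\kappa).$$
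Evaluating where $|\dot g|\ge1/L$ gives $\min_\pm|\tilde\beta\mp\beta|=o_p(\kappa)$. The condition on first coordinates fixes the sign, and both claims follow. ∎

We work on this event and condition on the folds already used. The reset in Step 3 then never increases the error, and it keeps $|\beta^\circ-\beta|\le3\kappa$. Put
$$\delta=P^\top\beta/(\beta^\top\beta^\circ),\qquad \Delta=\kappa|\beta^\circ-\beta|.$$
Then $\beta$ is the normalization of $\beta^\circ+P\delta$. Normalization is 1-Lipschitz outside the unit ball, so $|\beta^+-\beta|\le|\hat\delta-\delta|$.

Since $\beta-\beta^\circ=P\delta+O(|\delta|^2)$, Taylor's formula gives, for every $w\in\mathcal W_K$,
$$w^\top y_i=w^\top\mu+W_i^\top\vartheta_w+g(U_i)+r_i+w^\top e_i,\qquad |r_i|\le C\Delta. \tag{A.2}$$
Here $\vartheta_w=((Aw)^\top,\delta^\top)^\top$, and $r_i$ depends on $Z_i$ but not on $w$.

The function $\bar W(u)=E(W_i\mid U_i=u)$ is Hölder-$1/2$. For $u\in\mathcal I$, the slice $\{z\in\mathcal Z:z^\top\beta^\circ=u\}$ contains a $(q-1)$-dimensional ball of fixed radius, and $|\dot{\tilde g}(u)|\ge c$. So the density of $U_i$ is bounded below on $\mathcal I$, and $\operatorname{Cov}(P^\top Z\mid U=u)\succeq cI$.

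Given $U=u$, the standard deviation of $v_1^\top X+\dot{\tilde g}(u)v_2^\top P^\top Z$ is at least $c|v_1|$ by Assumption 2. It is also at least $c|v_2|-C|v_1|$. Thus
$$\operatorname{Cov}(W_i\mid U_i=u)\succeq cI,\qquad u\in\mathcal I. \tag{A.3}$$

**Lemma 2.** *There is $c_0>0$ such that the following hold for $N\le c_0m$, with the constant in $C/N$ not depending on $\epsilon$.*

*(i) With probability at least $1-C/N$, the matrix $D$ exists and $\|Dg(U)\|_\infty\le CB_{N,m}$.*

*(ii) For fixed $w\in\mathcal W_K$, with probability at least $1-\epsilon-C/N$, the coefficient of $DYw$ on $DW$ satisfies*
$$|\hat\vartheta-\vartheta_w|\le C_\epsilon\big[\{(w^\top\Phi w)^{1/2}+B_{N,m}\}/\sqrt N+\Delta\big].$$

*Proof.* (i) A divided difference of $g$ of order $\nu$ is at most $L/\nu!$ in absolute value. A cell with points $U_0,\dots,U_\nu$ therefore contributes at most $L/|\xi|$, and $1/|\xi|\le\prod_{l\ge1}|U_0-U_l|$.

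A cell in $\mathcal I$ holds exactly $\nu+1$ points with probability at least $c$. Given this and $U_0$, the variables $m|U_l-U_0|$ are independent with densities bounded below on $[0,1/2]$. So the number $n_x$ of such cells with $1/|\xi|\le xm^{-\nu}$ has mean at least $c'm\psi(x)$.

Take two cells with probabilities $p_1,p_2=O(1/m)$. By the multinomial formula, the probability that both hold $\nu+1$ points is at most $\{(1-p_1)(1-p_2)\}^{-\nu-1}=1+O(1/m)$ times the product of the marginal probabilities. Given the counts, the two configurations are independent. Hence
$$\operatorname{Var}n_x\le En_x+C(En_x)^2/m\le CEn_x.$$
Put $c_0=c'/2$ and solve $c'm\psi(x)=2N$. Then $xm^{-\nu}\le CB_{N,m}$, and Chebyshev's inequality gives $n_x\ge N$ with probability at least $1-C/N$.

(ii) Condition on the $U_i$. The rows of $DW$ are independent and bounded, and their covariances are at least $cI$ by (A.3). By Chebyshev's inequality, $(DW)^\top DW\succeq cNI$ with probability at least $1-C/N$.

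Each row of $D$ sums to zero and involves one cell, so each row of $DW$ has conditional mean $O(m^{-1/2})$. On the event in (i),
$$E\{|(DW)^\top Dg(U)|^2\mid U\}\le C(N+N^2/m)B_{N,m}^2\le CNB_{N,m}^2.$$
Also $|(DW)^\top Dr|\le CN\Delta$ and $E|(DW)^\top D\mathbf ew|^2\le CNw^\top\Phi w$. Apply (A.2) and Markov's inequality. ∎

**Lemma 3.** *If $K\le c_\epsilon N$ and $N\le c_0m$, then with probability at least $1-\epsilon-C/N$,*
$$\hat w_K^\top\Phi\hat w_K-\tau_K^2=(\hat w_K-w_K)^\top\Phi(\hat w_K-w_K)\le C_\epsilon\frac KN(\tau_K^2+B_{N,m}^2+\Delta^2).$$

*Proof.* Condition on the covariates, on the event of Lemma 2(i). Let $\Pi$ project onto the columns of $DW$, so that its rank is bounded. By (A.2), $\hat w_K$ minimizes $|(I-\Pi)(D\mathbf ew+b)|$, where $b=D\{g(U)+r\}$ and $|b|^2\le CN(B_{N,m}^2+\Delta^2)$.

Write $w=w_K+Fv$, where the columns of $F$ span $\mathcal S_K\cap\mathbf 1^\perp$ and $F^\top\Phi F=I$. Optimality of $w_K$ gives $F^\top\Phi w_K=0$, so $w^\top\Phi w=\tau_K^2+|v|^2$.

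Put $G=D\mathbf eF$ and $x=D\mathbf ew_K$. The rows of $D\mathbf e$ are independent, have covariance $\Phi$, and satisfy the fourth-moment bound of Assumption 1. Hölder's inequality therefore gives $E|G_jv|\ge L^{-1/2}$ for each row $G_j$ and unit vector $v$. By symmetrization and contraction,
$$E\sup_{|v|\le1}\Big|N^{-1}\sum_j(|G_jv|-E|G_jv|)\Big|\le4\sqrt{K/N}.$$
Also $E\|\Pi G\|_F^2\le CK$. For small $c_\epsilon$, it follows that $G^\top(I-\Pi)G\succeq cNI$ with probability at least $1-\epsilon/2$.

Since $F^\top\Phi w_K=0$, the vector $G^\top x$ is centred and $E|G^\top x|^2\le CNK\tau_K^2$. Further,
$$E|G^\top\Pi x|\le(E\|\Pi G\|_F^2\,E|\Pi x|^2)^{1/2}\le C\sqrt K\tau_K,\qquad E|G^\top(I-\Pi)b|^2\le K|b|^2.$$
Insert these bounds in $\hat v=-\{G^\top(I-\Pi)G\}^{-1}G^\top(I-\Pi)(x+b)$. ∎

**Lemma 4.** *Let $\zeta$ be a finite vector with independent coordinates, each either standard normal or with density $\cos^2(\pi x/2)$ on $[-1,1]$. For any vector $b$ and square matrix $H$, the total variation distance between $\zeta$ and $\zeta+b+H\zeta$ is at most $C(|b|+\|H\|_F)$, with $C$ absolute.*

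*Proof.* We may assume $\|H\|_F\le1/2$. Let $\pi_x$ be the density of $\zeta+x(b+H\zeta)$ for $0\le x\le1$; the density $\pi_0$ is continuously differentiable. Put $\mathsf s=\nabla\log\pi_0(\zeta)$, $b_x=(I+xH)^{-1}b$ and $H_x=(I+xH)^{-1}H$. A change of variables gives
$$\int|\partial_x\pi_x|=E|\mathsf s^\top b_x+\mathsf s^\top H_x\zeta+\operatorname{tr}H_x|.$$
We have $E\mathsf s_j=E\zeta_j=0$ and $E\mathsf s_j\zeta_j=-1$, while $E\mathsf s_j^2$ and $E\mathsf s_j^2\zeta_j^2$ are bounded. By independence, the variable inside the absolute value has second moment at most $C(|b_x|^2+\|H_x\|_F^2)$. Integrate over $x$. ∎

### A.3 Proof of Theorem 1

Here $B_{N,m}\le m^{-\nu}=o(\tau_K)$. By Lemmas 2 and 3, each update satisfies $|\beta^+-\beta|=O_p(\tau_K/\sqrt m+\Delta)$. Since $\kappa^{T_0}=m^{-\nu-2}$, we obtain
$$|\beta^\circ-\beta|=O_p(\tau_K/\sqrt m),\qquad (\hat w-w_K)^\top\Phi(\hat w-w_K)=o_p(\tau_K^2). \tag{A.4}$$

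The final sample has $n-O(m)$ subjects. On it, let $Q$ project off the cellwise polynomials. Write $W=\bar W+\tilde W$, where $\bar W$ has rows $\bar W(U_i)^\top$. The rank of $I-Q$ is $O(m)$, so
$$\|Q\bar W\|_F^2\le Cn/m,\qquad E\|(I-Q)\tilde W\|_F^2\le Cm,\qquad |Qg(U)|\le C\sqrt n\,m^{-\nu}.$$

We next compare $\tilde W_i$ with $W_i^*$. Let $\bar W^0$ be the conditional mean of $W^0$ given $Z^\top\beta$. Extend $\bar W$ and $\bar W^0$ to Hölder functions on the line. Both $W_i-W_i^0$ and $U_i-Z_i^\top\beta$ tend to zero uniformly. Since conditional means minimize squared error,
$$E|W_i-\bar W(U_i)|^2\le E|W_i-\bar W^0(U_i)|^2=E|W^*|^2+o(1),$$
$$E|W^*|^2\le E|W_i^0-\bar W(Z_i^\top\beta)|^2=E|W_i-\bar W(U_i)|^2+o(1).$$
By Pythagoras' identity, $E|\bar W(U_i)-\bar W^0(U_i)|^2\to0$. Consequently $\|QW-W^*\|_F^2=o_p(n)$ and $n^{-1}W^\top QW\to_p\Sigma$. The matrix $\Sigma$ is positive definite by (A.3).

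The conditional centring of $\tilde W$, together with (6) and (A.4), gives
$$W^\top Qg(U)=\tilde W^\top Qg(U)+(Q\bar W)^\top Qg(U)=O_p(nm^{-\nu-1/2})=o_p(\sqrt n\tau_K),$$
$$W^\top Qr=O_p(n\kappa\tau_K/\sqrt m)=o_p(\sqrt n\tau_K),\qquad W^\top Q\mathbf e\hat w=W^{*\top}\mathbf ew_K+o_p(\sqrt n\tau_K).$$
By (A.2), $\hat\vartheta-\vartheta_{\hat w}=n^{-1}\Sigma^{-1}W^{*\top}\mathbf ew_K+o_p(\tau_K/\sqrt n)$. Adding the $O(m)$ omitted subjects to the sum changes it negligibly. Differentiating (5) gives the expansion in (i), and Lyapunov's theorem gives the limit.

The residual vector differs from $\mathbf e\hat w$ by a vector of norm $o_p(\sqrt n\tau_K)$. By the fourth-moment bound, $\hat\tau/\tau_K\to_p1$.

For (ii), the smoothed responses equal $\hat w^\top\mu+g(U_i)+\hat w^\top e_i+O_p(\tau_K/\sqrt m)$, uniformly in $i$. The density of $Z^\top b$ is jointly continuous in $b$ and its argument at $(\beta,u)$. By the law of large numbers, the local linear weights $l_i$ satisfy
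$$\sum|l_i|=O_p(1),\quad \max|l_i|=O_p\{(nh)^{-1}\},\quad h^{-2}\sum l_i(U_i-u)^2\to_pu_2,\quad nh\sum l_i^2\to_p\frac{v_0}{f_\beta(u)}.$$
The uniform remainder is negligible because $nh/m\le h\log n\to0$. Taylor's formula and Lyapunov's theorem, applied given the $U_i$, finish the proof. ∎

### A.4 Proof of Theorem 2

Consider one update, and put $\sigma_K^2=\hat w_K^\top\Phi\hat w_K$. For $N=C_0K$ we have $B_{N,m}\le CB_K$.

In Step 2, the entries of $D\mathbf e\hat w_K$ are conditionally independent, with variance $\sigma_K^2$ and bounded kurtosis. Its projection onto the columns of $DW$ has expected squared norm $O(\sigma_K^2)$. By Chebyshev's and Markov's inequalities and Lemma 2(i), outside an event of probability $O(1/N)$,
$$\sigma_K/2-C(B_K+\Delta)\le\hat s_K\le2\sigma_K+C(B_K+\Delta).$$
The exceptional probabilities, including those for the existence of $D$ in all three folds, sum to $O(1/C_0)$ over the dyadic list.

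Let $K^*$ minimize $(\tau_K+B_K)/\sqrt K$ over the list, with minimum $\rho^*$. For large $C_0$, Lemma 3 gives $\sigma_{K^*}\le C(\tau_{K^*}+B_{K^*}+\Delta)$ with probability as close to one as desired. The selected value $\hat K$ then satisfies
$$\frac{\sigma_{\hat K}+B_{\hat K}}{\sqrt{\hat K}}\le C\Big(\frac{\hat s_{\hat K}+B_{\hat K}}{\sqrt{\hat K}}+\Delta\Big)\le C\Big(\frac{\hat s_{K^*}+B_{K^*}}{\sqrt{K^*}}+\Delta\Big)\le C(\rho^*+\Delta).$$
Step 3 uses a fresh fold, so Lemma 2(ii) applies to the selected pair. With suitable constants,
$$|\beta^+-\beta|\le C(\rho^*+\kappa|\beta^\circ-\beta|)$$
with probability at least $1-\epsilon/(2T_0)$.

After $T_0$ updates the error is at most $C(\rho^*+m^{-\nu-2})$, and $m^{-\nu-2}\le CB_1\le C\rho^*$. Rounding any $K\le cn$ up to a power of two increases $(\tau_K+B_K)/\sqrt K$ by at most a constant factor. This proves (7). ∎

If $g$ is a polynomial of degree below $\nu$, then $Dg(U)=0$ and $B_{N,m}$ disappears from the bounds in Lemmas 2 and 3. A single pair with $K\asymp N\asymp n$ and a sufficiently large fixed number of updates then give the rate $\tau/\sqrt n+n^{-(a+1)/2}$ quoted in Section 3.

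### A.5 Proof of Theorem 3

Iterating (8) shows that $t_K+n^{-\nu}$ has the same order for all $K$ with $K/n$ in a fixed compact subset of $(0,\infty)$. We use this repeatedly.

**Upper bounds.** The upper bound in (i) follows from this remark and Theorem 2.

For (ii), put $s=t_n+n^{-\nu}$. On half of the sample, Theorem 2 gives $|\beta^\circ-\beta|\le Cs/\sqrt n$. Apply Steps 1 and 3 once more, with one pair $K\asymp N\asymp n$. By Lemmas 2 and 3, $\hat w^\top\Phi\hat w\le Cs^2$ and $|\hat\theta-A\hat w|\le Cs/\sqrt n$. Each bound holds with probability as close to one as desired.

On a fresh fold, fit polynomials of degree $\nu-1$ to $\hat w^\top y_i-X_i^\top\hat\theta$ in windows of half-width $h$ around $u$ and $0$. The density of $U_i$ is bounded above and below there. By Chebyshev's inequality for the moment matrix, with probability $1-O\{(nh)^{-1}\}$ each fit has $O(nh)$ nonzero weights, all of size $O\{(nh)^{-1}\}$.

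The constant $\hat w^\top\mu$ cancels from the difference of the two fits. The error is therefore $O_p(h^\nu+s/\sqrt{nh})$. Take $h=C(s^2/n)^{1/(2\nu+1)}$, which is at least $C/n$.

**Lower bound for the index.** Set $\mu=0$ and $A=0$. We compare $\beta^0=(1,0,\dots,0)^\top$ with $\beta^1=(\cos\varphi,\sin\varphi,0,\dots,0)^\top$, under a common prior on the covariance and the link. Write $U_i=Z_i^\top\beta^0$.

*Step 1: the prior on the covariance.* Let $\phi_1=\mathbf 1,\phi_2,\dots,\phi_M$ be orthogonal, with $|\phi_j|^2=M$ and $\mathcal S_K=\operatorname{span}(\phi_1,\dots,\phi_K)$. Put $e^{(j)}=\phi_j^\top e/M$. Fix an integer $k$.

If $t_k>t_M$, then $k<M$, and we take
$$V=(e^{(2)},\dots,e^{(k+1)})^\top\sim N(0,t_k^2I),\qquad e^{(1)}=V^\top\gamma+t_M\zeta''.$$
Here $\zeta''$ is an independent standard normal variable and $\gamma=k^{-1/2}\zeta'$. The coordinates of $\zeta'$ are drawn once, independently, from the $\cos^2$ density, so $|\gamma|\le1$. All other coordinates of $e$ are independent $N(0,1/(3M))$. If $t_k=t_M$, we omit $V$ and take $e^{(1)}=t_M\zeta''$.

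For every $\gamma$,
$$\operatorname{Var}(x_1e^{(1)}+x^\top V)=t_k^2|x+x_1\gamma|^2+t_M^2x_1^2\ge(x_1^2+|x|^2)/(3M).$$
So $\Phi-I/3$ is a covariance matrix, and the errors have the form stated in the theorem. Uniform weights give $\tau_K^2\le2t_K^2$ for $K\le k$. The weights $(\phi_1-\sum_j\gamma_j\phi_{j+1})/M$ give $\tau_K^2\le t_M^2$ for $K>k$. The same conclusions hold when $V$ is omitted. Thus $\Phi$ belongs to the class.

*Step 2: the prior on the link.* Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $h_l=2^{-l}/n$, and let $l^*$ be the first level with $2h_l\le n^{-3}$. Take $g(x)=x+f(x)$, where
$$f(x)=c_1\sum_{l=0}^{l^*}2^{-l/2}h_l^\nu\sum_{j\in\mathbb Z}\sum_{r=0}^\nu\zeta_{ljr}\,(x/h_l-j)^r\chi(x/h_l-j).$$
The $\zeta_{ljr}$ are independent with the $\cos^2$ density, and only finitely many matter on $[-\varrho,\varrho]$. All derivatives of $f$ up to order $\nu$ are at most $Cc_1$. So Assumption 3 holds for small $c_1$.

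*Step 3: reduction to interpolation.* Let $\zeta$ collect the $\zeta_{ljr}$, the vector $\zeta'$ and the $n$ variables $\zeta_i''$. The covariates and all response coordinates other than $\bar y_i$ have the same law under both hypotheses, and they are independent of $\zeta$. Given these quantities, under hypothesis $j$,
$$(\bar y_i)_{i\le n}=(Z_i^\top\beta^j)_{i\le n}+\mathcal A_j\zeta$$
for a matrix $\mathcal A_j$. Since $f$ is Lipschitz, $\|(\mathcal A_1-\mathcal A_0)\zeta\|_\infty\le C\varphi$.

Suppose that, with probability at least $3/4$, $\mathcal A_0$ has a linear right inverse $\Gamma$ such that
$$|\Gamma v|^2\le\Lambda\|v\|_\infty^2\quad\text{for all }v\in\mathbb R^n. \tag{A.5}$$
Put $b=\Gamma(Z_i^\top(\beta^1-\beta^0))_{i\le n}$ and $H=\Gamma(\mathcal A_1-\mathcal A_0)$. Then hypothesis 1 is obtained from hypothesis 0 by replacing $\zeta$ with $\zeta+b+H\zeta$. Moreover $|b|^2\le C\Lambda\varphi^2$ and $\|H\|_F^2\le CE_\zeta|H\zeta|^2\le C\Lambda\varphi^2$.

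By Lemma 4, the two mixtures are within total variation $1/2$ when $\varphi=c\Lambda^{-1/2}$. Le Cam's two-hypothesis argument then gives the lower bound $c\Lambda^{-1/2}$, with error probability at least $1/4$. It remains to construct $\Gamma$.

*Step 4: interpolation by the link.* Let $d_{i1}\le d_{i2}\le\cdots$ be the distances from $U_i$ to the other points. With probability $1-O(1/n)$, they all exceed $n^{-3}$. Put
$$\bar d_{ij}=\min(1,nd_{ij}),\qquad \omega_i=n^{-\nu}\,\bar d_{i,\nu+1}^{\,1/2}\prod_{j\le\nu}\bar d_{ij}.$$

For each $i$, let $l\le l^*$ be the first level with $2h_l\le d_{i,\nu+1}$. Then $2^{-l}\ge\bar d_{i,\nu+1}/4$. Let $j$ be the integer nearest to $U_i/h_l$. The bump $\chi(x/h_l-j)$ equals one at $U_i$. Its support contains at most $\nu$ other points, all among the $\nu$ nearest neighbours of $U_i$.

Multiply the bump by $\prod_{i'}(x-U_{i'})/(U_i-U_{i'})$, the product running over those points. The result equals one at $U_i$ and zero at every other design point. It has the form of $f$, with a coefficient vector of norm at most
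$$C2^{l/2}\Big/\prod_{j'\le\nu}\min(h_l,d_{ij'})\le C/\omega_i.$$
Each pair $(l,j)$ is used by at most $\nu+1$ points. Hence any values $v_i$ can be interpolated, linearly in $v$, by a coefficient vector of squared norm at most
$$C\sum_iv_i^2/\omega_i^2. \tag{A.6}$$

We claim that $P(n^\nu\omega_i\le x)\le C\psi(x)$. Suppose exactly $r$ of $\bar d_{i1},\dots,\bar d_{i,\nu+1}$ are below one. A union bound over $r$-tuples of points shows that their joint density on $(0,1)^r$ is bounded. The case $r=0$ is trivial. The cases $1\le r\le\nu$ contribute at most $C\psi(x)$. The case $r=\nu+1$ contributes at most
$$C\int_0^1\psi(x/\sqrt y)\,dy\le2C\psi(x).$$
This proves the claim. Summing over dyadic ranges gives, for every $B>0$,
$$E\#\{i:\omega_i\le B\}\le Cn\psi(n^\nu B),\qquad E\sum_{\omega_i>B}\omega_i^{-2}\le Cn\psi(n^\nu B)/B^2. \tag{A.7}$$

*Step 5: interpolation by the covariance.* Fix $1\le N\le n$ and put $S=\{i:\omega_i\le B_N\}$. Take $k=C_1N$ for a large integer $C_1\ge4$. By (A.1), (A.7) and Markov's inequality, with probability at least $0.9$,
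$$|S|\le k/4,\qquad \sum_{i\notin S}\omega_i^{-2}\le CN/B_N^2.$$

If $t_k=t_M$, match $v$ on $S$ with the variables $\zeta_i''$, at squared cost $|v_S|^2/t_k^2$. Match $v$ off $S$ by (A.6).

Otherwise, let $G$ be the standard Gaussian $n\times k$ matrix with rows $V_i^\top/t_k$. It is independent of the $U_i$. We use two standard bounds.

- The least singular value of its row block $G_S$ is at least $\sqrt k-\sqrt{|S|}-x$, with probability at least $1-e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).
- For a fixed matrix $\Omega$, $E\|\Omega G\|\le C(\|\Omega\|_F+\sqrt k\|\Omega\|)$ by Chevet's inequality (Vershynin, 2018, Section 8.7).

Take $x=\sqrt k/4$ and $\Omega=\operatorname{diag}(1_{i\notin S}/\omega_i)$. Outside a further event of probability $0.1$, $G_S$ has full row rank and
$$\|G_S^+\|\le4/\sqrt k,\qquad \|\Omega G\|^2\le CN/B_N^2.$$

Assign the value $\sqrt k\,G_S^+v_S/t_k$ to $\zeta'$. This matches $v$ on $S$, at squared cost at most $16|v_S|^2/t_k^2$. The remainder $v-GG_S^+v_S$ vanishes on $S$, and $|G_S^+v_S|\le2\|v\|_\infty$. By (A.6), interpolating the remainder costs at most
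$$C(\|\Omega\|_F^2+\|\Omega G\|^2)\|v\|_\infty^2\le CNB_N^{-2}\|v\|_\infty^2.$$

In both cases (A.5) holds with $\Lambda=CN(t_k^{-2}+B_N^{-2})$. Two variants are also needed.

- Take $S=\{1,\dots,n\}$ and $k=C_1n$. The link is not used, and $|\Gamma v|\le4|v|/t_k$. So $\Lambda=Cn/t_k^2$.
- Take the threshold $B=cB_1$ with $c$ small. By (A.1) and (A.7), with probability at least $0.9$ no $\omega_i$ is below $B$ and $\sum_i\omega_i^{-2}\le CB_1^{-2}$. So (A.6) alone gives $\Lambda=CB_1^{-2}$.

We have proved the lower bounds, up to constants,
$$\text{(a) }\ \frac{\min(t_{C_1N},B_N)}{\sqrt N}\ \ (1\le N\le n),\qquad \text{(b) }\ \frac{t_{C_1n}}{\sqrt n},\qquad \text{(c) }\ B_1.$$

*Step 6: conclusion.* Let $N$ be the largest integer in $[1,n]$ with $B_N\le t_{C_1N}$, and put $N=0$ if there is none.

If $N\ge n/(2C_1)$, then (a) and (b) together give the order $(t_{C_1n}+n^{-\nu})/\sqrt n$. By (8), this is at least $c\rho_n$.

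Otherwise $K=C_1(N+1)\le n$ and $t_K<B_{N+1}$, so $\rho_n\le CB_{N+1}/\sqrt{N+1}$. This is matched by (a) if $N\ge1$ and by (c) if $N=0$.

**Lower bound for the link.** Fix $\beta=\beta^0$. Compare the links $x$ and $x+c_1h^\nu\chi\{(x-u)/h\}$, where $h<|u|$. Their increments $g(u)-g(0)$ differ by $c_1h^\nu$.

If $t_n\le C_2n^{-\nu}$, take $h=c/n$. With probability at least $1/2$, no $U_i$ falls in the bump, and the data then coincide.

If $t_n>C_2n^{-\nu}$ with $C_2$ large, then (8) gives $t_{C_1n}\ge ct_n$. Use the covariance prior with $k=C_1n$. The vector $v$ of bump values has $E|v|^2\le Cnh^{2\nu+1}$, and the first variant in Step 5 gives $|\Gamma v|\le C|v|/t_n$. By Lemma 4 with $H=0$, the total variation distance is at most $1/2$ for $h=c(t_n^2/n)^{1/(2\nu+1)}$.

In both cases $h^\nu\asymp\rho_n^g$. ∎

### A.6 Proof of Corollary 1

Both sequences are profiles. The terms $\tau/\sqrt K$ and $K^{-(a+1)/2}$ decrease in $K$, while $B_K/\sqrt K$ increases. So in (i), $\rho_n$ has the order of the larger of
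$$\min_K\frac{\tau+B_K}{\sqrt K}\qquad\text{and}\qquad\min_K\frac{K^{-a/2}+B_K}{\sqrt K}.$$

The first minimum has order $\tau/\sqrt n$ if $\tau\ge n^{-\nu}$, and order $B_1$ if $\tau\le B_1$. In between, its order is attained where $B_K\asymp\tau$, that is, at $K\asymp\tau n^{\nu+1}\log^{\nu-1}(e+n^{-\nu}/\tau)$.

The order of the second minimum is attained at $K=n$ if $a\le2\nu$. Otherwise it is attained where $K^{(a+2)/2}\asymp n^{\nu+1}\log^{\nu-1}n$. This minimum always exceeds $B_1$. Substitution gives (9).

For (ii), any $K\le\nu\log n$ has $t_K\ge n^{-\nu}$. Any larger $K$ has $B_K/\sqrt K\ge cB_1\sqrt{\log n}$. This order is attained at $K=\lceil(\nu+2)\log n\rceil$. ∎

## References

Aronow PM, Lopatto P. Nearly-minimax variance estimation under rough random design. 2026; arXiv:2607.13170.

Carroll RJ, Fan J, Gijbels I, Wand MP. Generalized partially linear single-index models. J Amer Statist Assoc. 1997; 92:477–489.

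Chen J, Li D, Liang H, Wang S. Semiparametric GEE analysis in partially linear single-index models for longitudinal data. Ann Statist. 2015; 43:1682–1715.

Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland; 2001. 317–366.

Delaigle A, Hall P. Achieving near perfect classification for functional data. J R Stat Soc Ser B. 2012; 74:267–286.

Dobriban E, Mukherjee R, Robins JM, Wang Z. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. 2026; arXiv:2609.08783.

Jiang CR, Wang JL. Functional single index models for longitudinal data. Ann Statist. 2011; 39:362–388.

Koltchinskii V, Mendelson S. Bounding the smallest singular value of a random matrix without concentration. Int Math Res Not. 2015; 12991–13008.

Li J, Huang C, Zhu H. A functional varying-coefficient single-index model for functional response data. J Amer Statist Assoc. 2017; 112:1169–1181.

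Liang H, Liu X, Li R, Tsai CL. Estimation and testing for partially linear single-index models. Ann Statist. 2010; 38:3811–3836.

Portier F, Segers J. Monte Carlo integration with a growing number of control variates. J Appl Probab. 2019; 56:1168–1186.

Rao CR. Least squares theory using an estimated dispersion matrix and its application to measurement of signals. Proc Fifth Berkeley Symp. 1967; 1:355–372.

Shen Y, Gao C, Witten D, Han F. Optimal estimation of variance in nonparametric regression with random design. Ann Statist. 2020; 48:3589–3618.

van der Vaart AW, Wellner JA. Weak Convergence and Empirical Processes. Springer; 1996.

Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.

Wang L, Brown LD, Cai TT. A difference based approach to the semiparametric partial linear model. Electron J Statist. 2011; 5:619–641.

Xu J, Jia Y, Chen Y, Chen X. Finite-smoothing efficiency and inference in single-index models. 2026; arXiv:2611.22384.

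Yatchew A. An elementary estimator of the partial linear model. Economics Letters. 1997; 57:135–143.

Zhu H, Li R, Kong L. Multivariate varying coefficient model for functional responses. Ann Statist. 2012; 40:2634–2666.
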